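# Every Local Boolean Mapping Can Be Performed by a Single-Layer DTCNN at Fixed Accuracy on Almost All Images

Claude

*Autonomous unpublished manuscript*

**Abstract—** One time-step of a Discrete-Time Cellular Neural Network (DTCNN) performs only linearly separable mappings, and some of these need extremely accurate parameters. It is shown that recurrence removes both restrictions, if a larger neighborhood and a prescribed initial state are allowed. A single layer with one time-invariant template performs any local Boolean mapping on uncoded images, and a relative parameter accuracy of $2^{-20}$ always suffices. For a fixed mapping and $M$ independent, identically distributed pixels, the steady state is correct in every pixel with probability at least $1-\delta$, using $O(\log(M/\delta))$ template coefficients and idle columns. For an exclusive OR of two pixels, uniform images and $\delta<1/128$, this number of coefficients is optimal up to a constant factor among templates whose feedback reaches at most a quarter of the way across a square image. If the network is stopped at a fixed time and a small fraction of wrong pixels is accepted, one template serves all sufficiently wide images. The constants in the neighborhood sizes are far too large for hardware.

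## I. INTRODUCTION

The DTCNN [2], a clocked relative of the Cellular Neural Network [3], stores one bit per cell and updates all cells by the same linear threshold rule. Magnussen and Nossek [1] derived two limitations from this structure. First, a cell with $N$ inputs realizes only $O(2^{N^2}/N!)$ of the $2^{2^N}$ Boolean functions. Second, their sufficient accuracy is $O(N\log N)$ bits, namely 27 bits for a 1-neighborhood and 101 bits for a 2-neighborhood. This bound rests on [4], and its order is necessary for a single threshold element [5].

It was also observed in [1] that iteration can produce mappings much more complex than those of one cell. This raises two questions. Which local mappings can the network as a whole perform, and how accurate must it be? We show that it can perform all of them on almost all images, at one fixed accuracy. We also determine how the neighborhood must grow with the image.

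Known realizations of nonseparable mappings extend the architecture. They use several layers [6], time-variant templates [7], a stored program with local memories [8], or different cell nonlinearities [9], [10]. Large weights can likewise be removed by adding a layer [11]. Convolutional networks with one real-valued channel are universal approximators when they have residual connections and a different kernel in every layer [12].

The closest work is [13]–[15], where a single iterated threshold unit simulates a circuit. The input is encoded, and the result is one bit. Like [15], we separate the wires of a circuit by using positions with distinct differences. The additional difficulty here is that every image cell must end up holding its own output bit. No image cell can be reserved as a hidden unit, and the finished output must remain stable under the same template that carries out the computation.

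Section II constructs the template. Section III proves the two universality theorems, and Section IV proves the lower bound. Section V concludes the paper.

### DTCNN Equations

For a constant binary input $u$, the network obeys

$$x_c(k)=\sum_d a_{d-c}\,y_d(k)+\sum_d b_{d-c}\,u_d+i,\qquad y_c(k+1)=\mathrm{SGN}(x_c(k)),\tag{1}$$

with $\mathrm{SGN}(0)=1$. Inputs and outputs outside the grid equal $-1$. As in [1], the neighborhoods need not be square, and $\mathbf p$ collects $i$, $a$ and $b$.

*Definition 1:* [Accuracy] A statement about the network holds *with accuracy $\alpha$* if it holds for all parameter errors with $|\Delta p_\nu|\le\alpha|p_\nu|$. The errors may differ between cells and between time-steps.

This includes the worst-case error model of [1]. Such errors change a cell state by at most $\alpha\|\mathbf p\|_1$.

### Mapping Properties

An image has $H$ rows and $L$ columns, both numbered from 0, and $M=HL$ pixels. A *random image* has independent, identically distributed binary pixels, with any bias.

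*Definition 2:* [Local mapping] A *rule* of radius $r\ge1$ is a Boolean function $f$ of a $(2r+1)\times(2r+1)$ window. Applying it at every pixel, with the value $-1$ outside the image, gives the image $F(u)$. The rule has *size at most $S$* if it is computed by a circuit of two-input OR gates and NOT gates in which the $(2r+1)^2$ inputs and the gates together number at most $S$.

Every rule has finite size, and $S\ge 9$.

## II. CONSTRUCTION OF THE TEMPLATE

A strong self-feedback freezes the cells. Each row contains a *head*, which moves one column to the right per time-step. Most of the head is a periodic pattern, the *carrier*. Many small coefficients add up coherently on the carrier and release selected cells from the self-feedback. The released cells reproduce the head, evaluate a circuit for $f$, and leave the result behind. On the finished output the small coefficients nearly cancel, so that it stays frozen.

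In Sections II and III, outputs and pixels are written as 0 and 1 in place of $-1$ and $1$.

### Layout of the Head

Fix $r$ and $S$, and put

$$T=4096,\quad Q=2^{19},\quad n=3S^3,\quad E=Q(m+n),\quad R=4E-1,\tag{2}$$

where $m\ge2^{18}n$ is an integer to be chosen later.

Relative to an *origin* $k$, column $c$ has the *position* $\xi=c-k$. The origin normally advances by one per time-step. *Block* $q\in\mathbb Z$ consists of the positions $Qq,\dots,Qq+Q-1$. There are 22 *roles*, with offsets

$$\pi_j=8(j+44j^2),\qquad j=0,\dots,21.$$

Roles $0,\dots,10$ are *registers*. In block $q$, register $j$ has the two *sites* $Qq+\pi_j$ and $Qq+\pi_j+2$. Register 0 is the carrier, and the other ten are *switches*.

Roles $11,\dots,21$ are *gates*, each with the single site $Qq+\pi_j$. They are named $\gamma_1,\dots,\gamma_8,d,s,o$, in this order. The gates $d$ and $s$ share one switch, and each other gate has its own.

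Table I lists the wires entering block $q$ of row $h$, together with a threshold $\theta$ for each role. Here $\sigma$ is the first site of the gate's switch in the same block. Sources lie in row $h$ unless another row is named.

**TABLE I. Wires and thresholds**

| Target | Weighted sum | $\theta$ |
|---|---|---|
| register site | $6\times$ the other site of the register | 5.5 |
| $\gamma_l$, $l=1,2,3$ | $6\sigma+2s(q-S+l-2)$ | 7.5 |
| $\gamma_4,\gamma_5$ | $6\sigma+2s(q-S)$, with $s$ from row $h+1$, $h-1$ respectively | 7.5 |
| $\gamma_6$ | $6\sigma+2d(q)$ | 7.5 |
| $\gamma_7$ | $6\sigma-2s(q-S)$ | 5.5 |
| $\gamma_8$ | $6\sigma$ | 6.5 |
| $d$ | $6\sigma+2s(q-S)$ | 7.5 |
| $s$ | $6\sigma+2\sum_{l=1}^8\gamma_l(q)$ | 7.5 |
| $o$ | $6\sigma+2s(q)$ | 7.5 |

The *admissible* sites are the carrier sites of blocks $0,\dots,m-1$ and the noncarrier sites of blocks $m,\dots,m+n-1$. There is one exception: the gate $o$ and its switch are admissible only in the last of these blocks.

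Let $\xi_o$ be the position of the admissible gate $o$. It is the rightmost admissible site, and $\xi_o<E-Q/2$. Let $\xi_{\rm in}$ be the position of $\gamma_8$ in block $m$, and define

$$\xi_w=\xi_o-4E,\qquad J=3S^2-1,\qquad \beta=R+\xi_{\rm in}-\xi_o-2J-r-2.\tag{3}$$

Output will be written at position $\xi_w<-3E$. The input is read at distance $\beta$, where $0<\beta<R$.

### The Template

Let $\zeta(\xi)$ denote the present outputs of a row, relative to origin $k$. We describe the next outputs relative to origin $k+1$. The cell with *new position* $\xi$ thus has the present output $\zeta(\xi+1)$.

Each wire of Table I defines a coefficient, equal to its weight, at the displacement from its target to its source. This coefficient acts at every cell. All registers share the two coefficients at displacements $\pm2$.

For the cell $(h,c)$ with new position $\xi$, let $\Lambda(\xi)$ be the sum produced by these coefficients, plus the *pixel term* $u(h,c-\beta)$. Then $\Lambda$ is an integer, and

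$$|\Lambda|\le 12+66+18+16+1=113.$$

The two coefficients that read other rows contribute between 0 and 4.

*Lemma 1:* [No crosstalk] A wire coefficient connects a site to a site only as listed in Table I.

*Proof:* For $j\ne l$, the number $(\pi_j-\pi_l)/8=(j-l)(1+44(j+l))$ determines $j-l$ modulo 44. It therefore determines $j-l$, and then $j+l$. Hence the differences $\pi_j-\pi_l$ are distinct.

All site offsets lie in $[0,Q/2)$, so two differences of offsets that agree modulo $Q$ are equal. Such a difference has the form $\pi_j-\pi_l+e-e'$ with $e,e'\in\{0,2\}$. Reduction modulo 8 shows that it equals $\pm2$ only within one register. If it equals the difference belonging to a gate wire, then $e=e'$, and the two roles are those of that wire. Since the target is a gate, $e=e'=0$. ∎

Next we define two $Q$-periodic functions $g$ and $w$. For every site $\rho$, with threshold $\theta$, put

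$$g(\rho)=g(\rho-2)=\tfrac12(T-\theta),\qquad g(\rho-1)=g(\rho-3)=-\tfrac12(T-\theta).$$

These assignments are consistent. For $\rho=\pi_{21}$ put

$$w(\rho)=w(\rho-2)=\tfrac12(T-128),\qquad w(\rho+1)=w(\rho-3)=-\tfrac12(T-128).$$

Both functions vanish on the remaining residues. Per period, $g$ consists of 55 pairs of adjacent opposite values, and $w$ consists of two such pairs. The interval $I=\{-E-4,\dots,E-5\}$ covers $2(m+n)$ periods and splits no pair. Let

$$G(\xi)=\frac1m\sum_{t\in I}g(t)\,\zeta(\xi-t),\qquad W(\xi)=\frac1m\sum_{t\in I}w(t)\,\zeta(\xi+4E-t).$$

The state of the cell with new position $\xi$ is defined as

$$x=\tfrac74T\,\zeta(\xi+1)+G(\xi)+W(\xi)+256\,\zeta(\xi+4E)+\Lambda(\xi)-T.\tag{4}$$

The value $\zeta(\xi+t)$ is the output of the cell $t-1$ columns to the right of the updated cell. Thus (4) does not depend on the origin. After the substitution $\zeta=(y+1)/2$, and the same substitution for the pixel, it is an equation of the form (1). Its template depends only on $r$, $S$ and $m$.

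*Lemma 2:* [Size and accuracy] The template has at most $2R$ nonzero coefficients. They reach at most $2R$ columns and one row from the center. With accuracy $2^{-20}$, every state differs from (4) by less than $1/4$.

*Proof:* The feedback coefficients in the cell's own row lie at column offsets from $-E$ to $5E+3$. There are two further feedback coefficients and one input coefficient. This gives the first two claims.

In (4), the absolute values of the feedback coefficients sum to at most

$$114\,T(1+n/m)+\tfrac74T+256+112<116\,T.$$

Conversion to $\pm1$ signals halves this sum. Since the coefficients of $G$ and of $W$ sum to zero, the resulting bias is $-329.5$. Hence $\|\mathbf p\|_1<58T+330<2^{18}$. ∎

### Properties of One Time-Step

*Definition 3:* [Smooth and regular rows] A 0/1 row $v$, extended by zeros, is *$\lambda$-smooth* if

$$\Bigl|\sum_{q=0}^{\ell-1}\bigl(v_{c+Qq}-v_{c+Qq+1}\bigr)\Bigr|\le\lambda m\qquad\text{for all }c\text{ and all }\ell\le3m.\tag{5}$$

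Given an origin, the *trail* of a network row is its part at positions $\xi\le\xi_w$, and the *head* consists of the remaining ones. The row is *regular* if its trail is $2^{-14}$-smooth and its head lies on admissible sites. Its *strength* $\mu\in[0,1]$ is the number of carrier ones in the head, divided by $2m$.

*Lemma 3:* [One time-step] Let a row be regular. The following statements hold for its cells with accuracy $2^{-20}$ and for arbitrary binary input. Except in (c), the other rows are arbitrary.

(a) No cell with new position $\xi<-2E$ changes, except that the cell with new position $\xi_w$ may be switched on if $\zeta(\xi_o)=1$. If $\zeta(\xi_o)=1$ and $\mu=1$, it is switched on.

(b) If $\mu\ge7/8$, then after the step all ones with new position $\xi\ge-2E$ lie on admissible sites.

(c) Suppose that $\mu=1$ and that the adjacent rows are regular at the same origin. Then an admissible site takes the new value 1 exactly when its sum in Table I, plus the pixel term, exceeds $\theta$.

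(d) If $\mu<7/8$, no cell is switched on.

*Proof:* We first estimate $G$ and $W$. The carrier contributes

$$\mu_0\,g(\xi)+\mu_2\,g(\xi-2)\tag{6}$$

to $G(\xi)$. Here $\mu_0m$ and $\mu_2m$ count the ones on first and second carrier sites within the range of the sum. Thus $0\le\mu_0,\mu_2\le1$ and $\mu_0+\mu_2\le2\mu$, with equality in the last bound for $-1\le\xi\le\xi_o$. The same description holds for $W$, with $w$ in place of $g$ and $\xi+4E$ in place of $\xi$.

The head has at most $31n$ other ones. They contribute at most $31nT/(2m)<1/4$ in absolute value to either sum. By (5), the trail contributes at most $57\cdot(T/2)\cdot2^{-14}<7.2$ in absolute value to $G+W$.

For $\xi<-2E$, the sum $G$ does not reach the head. For $\xi\ge-2E$, no coefficient reaches the trail, and both $W(\xi)$ and $\zeta(\xi+4E)$ vanish.

(a) Let $\xi<-2E$, and let $W_0$ be the carrier's contribution to $W$. Including the parameter errors, the state is

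$$\tfrac74T\,\zeta(\xi+1)+W_0+256\,\zeta(\xi+4E)-T+\eta,\qquad|\eta|<121.\tag{7}$$

The values $w(t)$ and $w(t-2)$ are never both negative. Hence $W_0\ge-T/2$, and a cell with output 1 keeps it.

Now let the cell have output 0. It can be switched on only if $W_0>T/2$. Then $w(\xi)$ and $w(\xi-2)$ are both positive, so $\xi+4E$ is a site of a gate $o$. Moreover $W$ reaches the carrier, so $\xi+4E\ge-E-4$, and this site is not in the trail.

Since $W_0\le T-128$, switching also requires $\zeta(\xi+4E)=1$. Regularity then gives $\xi+4E=\xi_o$. Conversely, if $\xi=\xi_w$, $\mu=1$ and $\zeta(\xi_o)=1$, then (7) equals $128+\eta>0$.

(b) Let $\xi\ge-2E$. If the cell has output 1, then $\xi+1$ is admissible. By (6), its state is at most

$$\tfrac34T-\tfrac78(T-7.5)+114<0.$$

If it has output 0 and $\xi$ is not a site, then $g(\xi)$ and $g(\xi-2)$ are not both positive. Its state is then at most $-T/2+114<0$.

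If $\xi$ is a site, the cell has output 0, because $\xi+1$ is odd. By (6), its state is less than $\Lambda-\theta+1/2$. It remains to show that $\Lambda\le\theta-1/2$ at inadmissible sites.

The other rows and the pixel contribute at most 5, and Lemma 1 governs the cell's own row. At an inadmissible register site the partner is 0, so $\Lambda\le5$. At an inadmissible gate the switch is 0. This gives $\Lambda\le5$ for $\gamma_7$ and $\gamma_8$. It also gives $\Lambda\le5$ for $s$, whose sources are then inadmissible too. For the other gates it gives $\Lambda\le7$. All these bounds are as required.

(c) At an admissible site, (6) equals $T-\theta$. The state therefore differs from $\Lambda-\theta$ by less than $1/2$, while $|\Lambda-\theta|\ge1/2$. By Lemma 1, $\Lambda$ is the sum in Table I plus the pixel term.

(d) At most one of $G$ and $W$ reaches the carrier, which contributes at most $\mu T$. A cell with output 0 therefore has a state below $-T/8+256+121<0$. ∎

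## III. PERFORMABLE MAPPINGS

### Programming the Head

A *program* assigns 0 or 1 to every admissible switch, equally on both sites and in all rows. The *ideal head* starts with this program, a full carrier, and all gates at 0. Its admissible sites evolve by the rule in Lemma 3(c), and its other positions stay at 0. Its registers never change.

*Lemma 4:* [Programming] For every rule $f$ of radius $r$ and size at most $S$, there is a program with the following property. Start the ideal head at origin 0. At every time $k\ge9S^2$, the site $\xi_o$ in row $h$ holds the value of $f$ on the window centered at $(h,\ \xi_o+k-R)$.

*Proof:* See Appendix I. ∎

Since $\xi_o+k-R=\xi_w+k+1$, Lemma 3(a) writes this value into the cell at the center of that window.

*Lemma 5:* [Smoothness of the output] For a random image and any row of $F(u)$, each sum in (5) exceeds $2^{-15}m$ in absolute value with probability at most $2\exp(-2^{-37}m/r)$.

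*Proof:* See Appendix II. ∎

The gap between $2^{-15}$ and $2^{-14}$ absorbs edge effects. Restrict a row to an interval and alter at most $9S^2$ entries. Every sum (5) of the new row then differs from a sum of the old row, taken within that interval, by at most

$$9S^2+2\le2^{-15}m.\tag{8}$$

### Exact Operation

*Theorem 1:* [Universality of the steady state] There is an absolute constant $C$ with the following property. Given $r$, $S$, $H$, $L$ and $0<\delta\le1/2$, there are an integer

$$R\le C\bigl(S^3+r\log(M/\delta)\bigr)$$

and one template with at most $2R$ nonzero coefficients, reaching at most $2R$ columns and one row. Let the grid consist of the image and $R$ idle columns on its right, whose input is the boundary value.

For every rule of radius $r$ and size at most $S$, there is an initial state, independent of the image, such that a random image satisfies the following with probability at least $1-\delta$. With accuracy $2^{-20}$, the image cells show $F(u)$ at all times $k\ge L+R$, and all outputs of the network are eventually constant.

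With $R\le C(S^3+L)$ instead, the same holds for every image.

*Proof:* Use the template (4). Initialize the network with the head of Lemma 4 at origin 0 and with zeros elsewhere. We show that it works whenever all rows of $F(u)$ are $2^{-15}$-smooth.

Let $k_1=L+R-1-\xi_o$, the last time at which the whole head lies in the grid. We claim that at each time $k\le k_1$ the network consists of the ideal head at origin $k$, the values of $F(u)$ in columns $c\le\xi_w+k$, and zeros.

This holds at $k=0$. If it holds at time $k$, all rows have strength 1 and are regular by (8). By Lemma 3(a)–(c), the head advances and the value at $\xi_o$ is written into column $\xi_o+k-R$. That column is in the grid only if $k\ge R-\xi_o\ge9S^2$, so the value is correct by Lemma 4. This proves the claim.

The step from $k_1$ to $k_1+1\le L+R$ writes column $L-1$. All rows are then regular, and $\xi_o$ has left the grid.

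It remains to follow each row while its head runs into the boundary. As long as $\mu\ge7/8$, parts (a) and (b) of Lemma 3 keep the row regular and its image cells unchanged. Since the carrier leaves the grid, there is a first time $k'$ with $\mu<7/8$.

By (a) and (d), the next step can only delete ones from the head. The row is then still regular at the same origin $k'$, with $\mu<7/8$. Equation (4) does not depend on the origin, so this argument repeats indefinitely. The image cells never change again, and the other cells change only finitely often.

Finally we choose $m$. At most $H(L+1)^2\le4M^2$ different nontrivial sums occur in (5). By Lemma 5 it suffices to take

$$m\ge\max\{2^{18}n,\ 2^{37}r\ln(8M^2/\delta)\}.$$

A sum has at most $L+1$ nonzero terms. Hence $m\ge\max\{2^{18}n,\,2^{15}(L+1)\}$ suffices for every image. The bounds on $R$ follow from (2). ∎

*Corollary 1:* [Linearly separable rules] Let $\nu=(2r+1)^2$. Theorem 1 applies to all linearly separable rules of radius $r$ at once, with $S=O(\nu^2\log\nu)$.

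*Proof:* Every such rule has integer weights of $O(\nu\log\nu)$ bits [4]. It is evaluated by $\nu$ additions of numbers of that length. ∎

Thus the functions of [5], whose direct realization needs $\Omega(\nu\log\nu)$ bits, are performed on almost all images with 20 bits of relative accuracy. The neighborhood is polynomial in $\nu$ and logarithmic in $M/\delta$.

### Templates Independent of the Image Size

As in [1], the network may also be stopped after a fixed number of time-steps. Many heads can then work side by side.

*Theorem 2:* [Universal approximation in fixed time] Given $r$, $S$ and $0<\varepsilon\le1/2$, there are an integer $R\le C(S^3+r\log(1/\varepsilon))$, with $C$ absolute, and one template of the size and reach stated in Theorem 1, with the following property. Put $K=\lceil21R/\varepsilon\rceil$. Let the grid coincide with the image, with any height and any width $L\ge6K/\varepsilon$.

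For every rule of radius $r$ and size at most $S$, there is an initial state, independent of the image, such that for a random image the expected fraction of pixels in which $y(K)$ differs from $F(u)$ is at most $\varepsilon$. This holds with accuracy $2^{-20}$.

*Proof:* Divide the columns into segments of length $P=K+6R\le2K$ and a shorter remainder. In each full segment, start a programmed head with its origin $3R$ columns from the left end. Set all other cells to 0.

In the *ideal evolution*, every head is ideal and deposits its values at $\xi_w$. Up to time $K$, the first and last $2R$ columns of each full segment stay empty, and so does the remainder. Each trail finally occupies $K$ columns. By Lemma 4, it agrees with $F(u)$ except possibly in its first $9S^2$ columns.

A *strip* is one row of one segment or of the remainder. Call it *good* if its ideal trail is $2^{-14}$-smooth at all times up to $K$. By (8) and Lemma 5, a strip fails to be good with probability at most $2K^2\exp(-2^{-37}m/r)$.

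Suppose that a strip and its up to eight neighbors are good and agree with the ideal evolution at time $k<K$. By Lemma 2, the cells of the strip see no ones from other segments. Lemma 3 then shows that the strip also agrees at time $k+1$. For the remainder this is part (d).

By induction, a strip agrees with the ideal evolution at time $K$ if all strips within $K$ rows and $K$ segments are good. The probability that this fails is at most

$$2K^2(2K+1)^2\exp(-2^{-37}m/r).\tag{9}$$

Take $m=\lceil C'(S^3+r\log(1/\varepsilon))\rceil$. Then $K=O(m/\varepsilon)$, while $m/r\ge C'\log(1/\varepsilon)$ and $m/r\ge m^{5/6}$. For a sufficiently large absolute constant $C'$, (9) is at most $\varepsilon/3$.

A full strip that agrees with the ideal evolution has at most $6R+9S^2\le7R\le\varepsilon P/3$ wrong pixels. The remainder contains a fraction at most $P/L\le\varepsilon/3$ of all pixels. Adding the three contributions proves the theorem. ∎

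## IV. NEIGHBORHOOD REQUIREMENTS

The template of Theorem 1 grows with the image, and it fails on some images unless it spans the image. We now show that both restrictions are unavoidable, even with exact parameters. Signals are again $\pm1$.

### Lower Bound

Consider $L\times L$ images and the exclusive OR of two adjacent pixels in the next row,

$$F(u)_{(h,l)}=-\,u_{(h+1,l)}\,u_{(h+1,l+1)}.\tag{10}$$

A network *succeeds* on $u$ if its image cells show $F(u)$ from some time on.

*Theorem 3:* [Lower bound] Let $L\ge6$, and let the image lie in any grid whose other inputs are fixed. Let the initial output of each image cell be any function of its own pixel; this function may be constant and may depend on the cell. Suppose that the $a$-template has $N_0$ nonzero off-center coefficients, reaching at most $L/4$ rows and columns. Then, for any $b$-template and bias, the network fails on at least the fraction

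$$\frac1{128}\min\Bigl\{1,\ \frac{M\,2^{-N_0}}{9(N_0^2+1)}\Bigr\}\tag{11}$$

of all images for the rule (10).

*Proof:* Call an image cell *inner* if it is in neither the last row nor the last column. For uniform $u$, the desired outputs of the inner cells are independent and uniform. Negating a row of $u$ leaves them unchanged, so jointly they are independent of any single pixel.

Let $D_c=\{d\ne c:a_{d-c}\ne0\}$. For at least $(L/2-1)^2\ge M/9$ cells $c$, both $c$ and all of $D_c$ are inner. A greedy choice gives a set $\mathcal C$ of at least $M/(9(N_0^2+1))$ such cells with pairwise disjoint sets $D_c$. For $c\in\mathcal C$, let $B_c$ be the event

$$F(u)_d=-y_c(0)\,\mathrm{SGN}(a_{d-c})\qquad\text{for all }d\in D_c.$$

It has probability $2^{-N_0}$. On $B_c$, the desired outputs of the neighbors push $c$ away from its initial value as strongly as any outputs can.

Write $c=(h,l)$ and split row $h+1$ between columns $l$ and $l+1$. Negating neither, one or both parts groups the images into quadruples. Within a quadruple, $y_c(0)$ and the desired outputs of all other inner cells are constant. Hence $B_c$ is a union of quadruples. In each quadruple, two images have $F(u)_c=1$ and two have $F(u)_c=-1$. The two pairs have the same vector sum.

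We claim that the network fails on some member of each quadruple in $B_c$. Suppose that $y_c(0)=-1$, and put

$$\varphi(u)=-a_0+\sum_{d\in D_c}|a_{d-c}|+\sum_d b_{d-c}u_d+i.$$

This is the largest state the cell can have while its output is $-1$. Success with $F(u)_c=1$ requires a switch, and therefore $\varphi(u)\ge0$. Success with $F(u)_c=-1$ makes $\varphi(u)$ the final state of the cell, and therefore requires $\varphi(u)<0$.

Since $\varphi$ is affine, its sums over the two pairs are equal. Success on all four images is thus impossible, as in the classical argument for the exclusive OR [16]. If $y_c(0)=1$, negate the first two terms of $\varphi$. It becomes the smallest state the cell can have while its output is 1, and the same contradiction follows.

Let $\mathcal F$ be the event of failure. We have shown that $\Pr(B_c\cap\mathcal F)\ge2^{-N_0}/4$.

Let $Y$ count the cells $c\in\mathcal C$ for which $F(u)$ agrees on $D_c$ with the sign pattern of $a$ or with its negative. This is a sum of independent indicators, each with mean between $2^{-N_0}$ and $2^{1-N_0}$, and $B_c$ implies that $c$ is counted. Consequently

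$$\tfrac18\,\mathbb EY\le\mathbb E[Y\mathbf 1_{\mathcal F}]\le\sqrt{\Pr(\mathcal F)\,\bigl((\mathbb EY)^2+\mathbb EY\bigr)}.$$

Thus $\Pr(\mathcal F)\ge\min\{1,\mathbb EY\}/128$, which gives (11). ∎

### Relevance of the Bounds

*Corollary 2:* [Tightness] Consider the rule (10) on $L\times L$ images, with idle cells and initial states as in Theorem 3, and let $L\to\infty$.

1. Fix $0<\delta<1/128$. Among templates whose feedback reaches at most $L/4$, the least number of coefficients needed to succeed on a fraction $1-\delta$ of all images is $\Theta(\log M)$.
2. The least feedback reach needed to succeed on every image is $\Theta(L)$.

Both statements hold with exact parameters and with accuracy $2^{-20}$.

*Proof:* The upper bounds follow from Theorem 1, with $r=1$ and constant $S$. For the first lower bound, (11) gives $2^{N_0}(N_0^2+1)\ge M/(1152\,\delta)$. For the second, note that (11) is always positive. ∎

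*Remark 1:* The results are consistent with the count in [1]. The neighborhood is much larger than the window of the rule, and the rule is stored in the initial state.

*Remark 2:* The 20 bits measure relative accuracy, as in the worst-case bound of [1]. They are not a fixed-point word length, since the ratio of the largest to the smallest coefficient grows with $m$. No attempt was made to reduce the other constants. By (2), $R$ always exceeds $10^{15}$, and nothing is claimed about universality for 1- or 2-neighborhoods.

## V. CONCLUSIONS

A single-layer DTCNN with one linear, time-invariant template can perform every local Boolean mapping on almost all images, given a suitable initial state, a strip of idle columns and a sufficiently large neighborhood. The required relative accuracy depends neither on the mapping nor on the image size. At a fixed stopping time, any positive error rate on random images can be achieved on all sufficiently wide grids with a template of fixed size and no idle cells.

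For exact steady states, the resource that must grow is the neighborhood. For the exclusive OR, a logarithmic number of coefficients is necessary and sufficient on almost all images, among templates that do not reach across the image. Correctness on every image requires a reach proportional to the image width.

It remains open which rules admit one template that is exact on all images of all sizes, and whether the nonuniform initial state can be avoided.

## APPENDIX I
## PROOF OF LEMMA 4

Regard block $m+jS+l$ as *line* $l$ of *layer* $j$, where $0\le l<S$ and $0\le j\le J$. The value of a line is the value of its gate $s$. Turn on the shared switch of $d$ and $s$ in all these blocks, and the switch of $o$ in the last block.

By Table I, a gate $\gamma_l$ whose switch is off has the value 0. With their switches on, the gates act as follows, each with a delay of one time-step:

- $\gamma_8$ copies its pixel term.
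- $\gamma_7$ negates its source.
- $s$ is the OR of $\gamma_1,\dots,\gamma_8$.
- Every other gate copies its source.

The pixel term affects the value of no gate other than $\gamma_8$.

Put $\kappa=\beta+1+r-\xi_{\rm in}$. We say that a line of layer $j$ *carries* a function of the window if, in every row $h$ and at every time $k\ge3j+2$, it holds the value of that function on the window centered at $(h,\ k-2j-\kappa)$.

In line 0 of layer 0, turn on $\gamma_8$. At time $k\ge2$ this line holds

$$u(h,\ \xi_{\rm in}+k-1-\beta)=u(h,\ k-\kappa+r).$$

It thus carries the rightmost pixel in the middle row of the window.

A path from one layer to the next takes two time-steps, which preserves the center of the window. The only exception is the path through $d$ and $\gamma_6$, which takes three. A line can therefore perform any one of the following operations on the preceding layer.

1. Through $\gamma_1,\gamma_2,\gamma_3$, it forms the OR of any subset of the same line and its two neighbors. This includes copying lines and exchanging adjacent lines.
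2. Through $\gamma_7$, it negates the same line.
3. Through $\gamma_6$, it replaces a pixel by its left neighbor.
4. Through $\gamma_4$ or $\gamma_5$, it replaces a pixel by a vertical neighbor.

Repeated vertical shifts in one direction give the correct boundary values, because outputs and pixels outside the grid are both 0.

First copy the input line to $(2r+1)^2$ lines, using fewer than $S$ layers. Another $3r\le S$ layers shift these copies so that every pixel of the window is carried by one line. At least one unused line remains for each gate of the circuit for $f$.

Now process the gates in topological order. For an OR gate, use adjacent exchanges to place an unused line between the two operands, and apply operation 1. For a NOT gate, move an unused line next to the operand, copy, and negate. All other lines are copied along. Each gate takes at most $2S$ layers.

Finally, move the result to line $S-1$, using fewer than $S$ layers. The total is at most $2S^2+3S\le J$, and the remaining layers copy.

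For $k\ge3J+3=9S^2$, the gate at $\xi_o$ therefore holds $f$ on the window centered in column $k-1-2J-\kappa$. By (3), this column is $\xi_o+k-R$. ∎

## APPENDIX II
## PROOF OF LEMMA 5

Fix a row $v$ of $F(u)$ and put $X_c=v_c-v_{c+1}\in[-1,1]$. This variable vanishes unless $-1\le c\le L-1$. For $r\le c\le L-2-r$, the two windows have the same distribution, so $\mathbb EX_c=0$. A sum $Z$ of the form (5) therefore satisfies

$$|\mathbb EZ|\le2r+2\le2^{-16}m.$$

The variable $X_c$ depends only on columns $c-r,\dots,c+r+1$. Sort the terms of $Z$ by their index $q$ modulo $\chi=2r+2$. The terms within each class are independent.

Hoeffding's lemma [17] states that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$ for $X\in[-1,1]$. Applying it within each class, and Hölder's inequality across the $\chi$ classes, gives

$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\chi\ell\lambda^2/2}.$$

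It follows that

$$\Pr(|Z-\mathbb EZ|>t)\le2e^{-t^2/(2\chi\ell)}.$$

Taking $t=2^{-16}m$ and using $\ell\le3m$ and $\chi\le4r$ proves the lemma. ∎

## REFERENCES

[1] H. Magnussen and J. A. Nossek, "A geometric approach to properties of the discrete-time cellular neural network," *IEEE Trans. Circuits Syst. I*, vol. 41, 1994.

[2] H. Harrer and J. A. Nossek, "Discrete-time cellular neural networks," *Int. J. Circuit Theory Appl.*, vol. 20, 1992.

[3] L. O. Chua and L. Yang, "Cellular neural networks: Theory," *IEEE Trans. Circuits Syst.*, vol. 35, 1988.

[4] S. Muroga, *Threshold Logic and Its Applications*. New York: Wiley, 1971.

[5] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, 1994.

[6] L. O. Chua and B. E. Shi, "Multiple layer cellular neural networks: A tutorial," Memo. UCB/ERL M90/113, Univ. California, Berkeley, 1990.

[7] H. Harrer, "Multiple layer discrete-time cellular neural networks using time-variant templates," *IEEE Trans. Circuits Syst. II*, vol. 40, 1993.

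[8] K. R. Crounse and L. O. Chua, "The CNN Universal Machine is as universal as a Turing machine," Memo. UCB/ERL M95/29, Univ. California, Berkeley, 1995.

[9] R. Dogaru and L. O. Chua, "Universal CNN cells," *Int. J. Bifurcation Chaos*, vol. 9, 1999.

[10] F. Chen, W. Tang, and G. Chen, "Single-layer perceptron and dynamic neuron implementing linearly non-separable Boolean functions," *Int. J. Circuit Theory Appl.*, 2009.

[11] M. Goldmann, J. Håstad, and A. Razborov, "Majority gates vs. general weighted threshold gates," *Comput. Complexity*, vol. 2, 1992.

[12] Q. Li, T. Lin, and Z. Shen, "On the universal approximation property of deep fully convolutional neural networks," arXiv:2211.14047.

[13] N. Joshi *et al.*, "A theory of learning with autoregressive chain of thought," in *Proc. Conf. Learning Theory*, 2025.

[14] R. Magen, N. Joshi, and G. Vardi, "The surprising expressivity of a single neuron with autoregressive chain-of-thought," arXiv:2610.17283, 2026.

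[15] I. Doron-Arad, I. Mehalel, and E. Mossel, "On the VC dimension of autoregressive linear threshold functions," arXiv:2610.36970, 2026.

[16] M. Minsky and S. Papert, *Perceptrons*. Cambridge, MA: MIT Press, 1969.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
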